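\documentclass[11pt]{article}
\usepackage{a4,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{rem}{Remark}
\newenvironment{remark}{\begin{rem}\rm}{\end{rem}}
\newenvironment{proof}{\noindent\textbf{Proof.} }{\ \rule{0.5em}{0.5em}\medskip}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\title{Attaching bifunctions to maximal monotone operators additively}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\textbf{Abstract.} Under conditions given by R.I. Bo\c t and S.-M. Grad, the operator of a sum of monotone bifunctions is the sum of their operators. We ask whether one can go back from operators to bifunctions, convex in the second variable, in a way that respects sums. For the everywhere defined maximal monotone operators on a Banach space of dimension at least two there is exactly one such choice, the bifunction of the variational inequality. The same holds for the $n$-cyclically monotone ones, for every finite $n$. For subdifferentials, the additive choices are precisely the averages of difference quotients. On a closed convex set which is not an affine subspace there is no additive choice. No continuity or invariance of the choice is assumed.

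\section{Introduction and preliminaries}

A monotone bifunction $F$, of the kind used for equilibrium problems since \cite{BO}, gives rise to a monotone operator $A^F$. Its maximality was investigated in \cite{HK, IU} and, by means of representative functions, in \cite{BG}. In the last section of \cite{BG}, Bo\c t and Grad show that $A^{F+G}=A^F+A^G$ for bifunctions which are convex and lower semicontinuous in the second variable, under a regularity condition that always holds on the whole space. In the opposite direction one has to make a choice, because an operator $T$ comes from many bifunctions. One can take the bifunction of the variational inequality,
$$G_T(x,y)=\sup_{x^*\in T(x)}\la x^*,y-x\ra ,$$
or one of the saddle functions of \cite{KR, BHP}, or, when $T=\partial f$, the difference $f(y)-f(x)$.

We ask which choices $T\mapsto F_T$ satisfy $F_{S+T}=F_S+F_T$. In particular, can $f(y)-f(x)$, which underlies Young's inequality and the Bregman distances, be extended additively to all monotone operators? We have not found the general question in the literature. The closest results concern particular representative functions: the Fitzpatrick function has no exact sum formula (cf. \cite{BMS}), whereas Ghoussoub's representative of a continuous linear monotone operator has one (cf. \cite[Proposition 2.7]{BWY}). In a different context, Hofst\"atter and Knoerr \cite{HoK} described the additive endomorphisms of the cone of convex functions on a Euclidean space which are continuous and equivariant under the general linear group.

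We first work on a whole Banach space of dimension at least two. There we determine all additive choices for subdifferentials (Theorem \ref{th6}). They are averages of difference quotients, with $f'(x;y-x)$ and $f(y)-f(x)$ as the smallest and the largest. Then we show that $G_T$ is the only additive choice for monotone operators, and even for $n$-cyclically monotone ones, however large $n$ is (Theorem \ref{th11}). Finally, we identify the closed convex sets on which an additive choice exists (Theorem \ref{th13}).

\subsection{Elements of convex analysis}

Throughout, $X$ is a real Banach space with dual $X^*$. For $u\in X^*$ we write both $\la u,z\ra$ and $u(z)$. We put $s_+=\max\{s,0\}$ and denote by $[x,y]$ the segment joining $x$ and $y$. The indicator function and the normal cone of a convex set $C$ are $\delta_C$ and $N_C$.

Let $f,g:X\to\R$ be convex and continuous. We use the formulae
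$$f'(x;d)=\max_{x^*\in\partial f(x)}\la x^*,d\ra,\qquad \partial(f+g)=\partial f+\partial g,$$
and the fact that $f$ is Lipschitz on a uniform neighborhood of any segment. By $\nabla f$ we denote a selection of $\partial f$. If $f\geq0$, we always take $\nabla f(z)=0$ at the points where $f(z)=0$. The set of convex continuous functions $f:X\to\R$ with $f(0)=0$ is denoted by $\mathcal{C}_0$.

\subsection{Monotone operators}

The graph and the domain of $T:X\rightrightarrows X^*$ are $G(T)$ and $D(T)$. For an integer $n\geq2$, the operator $T$ is \textit{$n$-cyclically monotone}, or briefly \textit{$n$-monotone}, if
$$\sum_{i=1}^n\la x_i^*,x_{i+1}-x_i\ra\leq0$$
whenever $(x_i,x_i^*)\in G(T)$ for $i=1,\dots,n$ and $x_{n+1}=x_1$. For $n=2$ this is monotonicity. We call $T$ \textit{$\infty$-monotone} if it is $n$-monotone for all $n$. By \cite{RO}, the $\infty$-monotone maximal monotone operators are the subdifferentials of the proper, convex and lower semicontinuous functions, and $\partial f$ determines $f$ up to a constant. By a \textit{map} we mean a single-valued operator defined on all of $X$, not necessarily continuous.

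\begin{lemma}\label{le1} (cf. \cite{PH}) A maximal monotone operator $T$ with $D(T)=X$ is locally bounded and norm-to-weak$^*$ upper semicontinuous, and its values are convex and weak$^*$ compact. In particular, $(x,d)\mapsto\max_{x^*\in T(x)}\la x^*,d\ra$ is real-valued and upper semicontinuous.
\end{lemma}

\subsection{Monotone bifunctions and additive rules}

Let $C\subseteq X$ be nonempty, convex and closed. For $F:C\times C\to\R$ vanishing on the diagonal put
$$A^F(x)=\{x^*\in X^*:F(x,y)\geq\la x^*,y-x\ra\ \forall y\in C\}$$
if $x\in C$, and $A^F(x)=\emptyset$ otherwise. Let $\B(C)$ consist of those $F$ which are in addition monotone, i.e. $F(x,y)+F(y,x)\leq0$, convex and lower semicontinuous in $y$, and upper semicontinuous on segments in $x$.

\begin{theorem}\label{th2} (cf. \cite[Theorems 9 and 10]{BG}) Let $F\in\B(C)$. If $X$ is reflexive or the strong quasi relative interior of $C$ is nonempty, in particular if $C$ is an affine subspace, then $A^F$ is maximal monotone.
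\end{theorem}

For $2\leq n\leq\infty$ let $\M_n(C)$ be the set of operators $A^F$, $F\in\B(C)$, which are maximal monotone and $n$-monotone. We write $\M_n$ for $\M_n(X)$.

We call $F:C\times C\to\R$ \textit{compatible} with $T\in\M_n(C)$ if it vanishes on the diagonal, is convex in its second variable and, for all $x,y\in C$, satisfies
\begin{equation}\label{E1}
F(x,y)\geq\la x^*,y-x\ra\ \ \forall x^*\in T(x),\qquad
F(x,y)\leq\la y^*,y-x\ra\ \ \forall y^*\in T(y).
\end{equation}
Since $T$ is maximal, this implies $A^F=T$. Every $F\in\B(C)$ with $A^F=T$ is compatible with $T$. So are the concave-convex bifunctions of \cite[Theorems 7 and 8]{BG} with $A^F=T$, although they are not assumed to be monotone.

An \textit{additive rule} on $\M_n(C)$ assigns to each $T\in\M_n(C)$ a bifunction $F_T$ compatible with $T$, in such a way that
$$F_{S+T}=F_S+F_T\quad\mbox{whenever } S,\ T,\ S+T\in\M_n(C).$$
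Thus every additive right inverse of $F\mapsto A^F$ with values in either of the two classes just mentioned is an additive rule. For $C=X$, the next lemma allows us to compute with maps instead of multifunctions.

\begin{lemma}\label{le3} Let $2\leq n\leq\infty$.
\begin{enumerate}
\item[(i)] $\M_n$ consists of all $n$-monotone maximal monotone operators with domain $X$. It is closed under addition, and $T\mapsto G_T\in\B(X)$ is an additive rule on it.
\item[(ii)] Every $n$-monotone map $S$ has a unique maximal monotone extension $\overline S$, and $\overline S\in\M_n$. For two such maps, $\overline{S_1+S_2}=\overline{S_1}+\overline{S_2}$.
\end{enumerate}
\end{lemma}

\begin{proof} (i) If $F\in\B(X)$, each $F(x,\cdot)$ is continuous, so $D(A^F)=X$. If $T$ is maximal monotone with $D(T)=X$, Lemma \ref{le1} gives $G_T\in\B(X)$ and $A^{G_T}=T$. For $S,T\in\M_n$, the operator of $G_S+G_T=G_{S+T}$ is $S+T$. It is $n$-monotone, and it is maximal by Theorem \ref{th2}. (The maximality of such a sum is a theorem of Heisler, see \cite{SS}.)

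(ii) If $(x,x^*)$ and $(y,y^*)$ are monotonically related to all points of $G(S)$, then
$$\la x^*,y-x\ra\leq\la S((x+y)/2),y-x\ra\leq\la y^*,y-x\ra.$$
Hence these pairs form a monotone set, which is the graph of the only maximal monotone extension. Take a cycle of pairs $(x_i,x_i^*)\in G(\overline S)$, of length $n$ if $n$ is finite. Put $d_i=x_{i+1}-x_i$ and $z_i=x_i+td_i$ with $t>0$. Then
$$\sum_i\la x_i^*,d_i\ra\leq\sum_i\la S(z_i),d_i\ra
=\sum_i\la S(z_i),z_{i+1}-z_i\ra-t\sum_i\la S(z_i),d_{i+1}-d_i\ra.$$
The first sum on the right is nonpositive and $S$ is locally bounded. Letting $t\downarrow0$ shows that $\overline S$ is $n$-monotone. Finally, by (i), $\overline{S_1}+\overline{S_2}$ is a maximal monotone extension of $S_1+S_2$.
\end{proof}

If $T\mapsto F_T$ is an additive rule on $\M_n$ and $\bar x\in X$, then so is
$$T\mapsto F_{T(\cdot-\bar x)}(\cdot+\bar x,\cdot+\bar x).$$
In order to describe all rules on $\M_n$ it is therefore enough to describe their values $F_T(0,y)$.

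\section{Additive rules for subdifferentials}

In this section $\dim X\geq2$. The members of $\M_\infty$ are the subdifferentials of the convex continuous functions on $X$. Fix an additive rule on $\M_\infty$ and put
$$\lambda_y(f)=F_{\partial f}(0,y),\qquad f\in\mathcal{C}_0,\ y\in X.$$
This expression is additive in $f$ and convex in $y$. By \eqref{E1}, $f'(0;y)\leq\lambda_y(f)\leq-f'(y;-y)$. Consequently,
\begin{equation}\label{E2}
\lambda_y(f)=f(y)\quad\mbox{if $f$ is affine on }[0,y].
\end{equation}
The next two lemmas show that $\lambda_y$ preserves order. This is why no continuity hypothesis on the rule is needed.

\begin{lemma}\label{le4} Let $y\neq0$, $f,g\in\mathcal{C}_0$ and $\eta>0$. If $g-f\geq\eta\|\cdot\|$ on $[0,y]$, then $\lambda_y(\max\{f,g\})=\lambda_y(g)$.
\end{lemma}

\begin{proof} Put $h=\max\{f,g\}$, let $d$ be the distance function of $[0,y]$, and for $\varepsilon\in(0,1)$ let $U=\{z\in X:d(z)\leq\varepsilon\|z\|\}$. If $z\in U$ and $z'$ is a nearest point of $[0,y]$, then
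$$\|z'\|\geq(1-\varepsilon)\|z\|,\qquad \|z-z'\|\leq\varepsilon\|z\|\leq\frac{\varepsilon\|y\|}{1-\varepsilon}.$$
Let $K$ be a Lipschitz constant of $g-f$ on a uniform neighborhood of $[0,y]$. For small $\varepsilon$ we get $(g-f)(z)\geq(\eta(1-\varepsilon)-K\varepsilon)\|z\|\geq0$ for all $z\in U$. Fix such an $\varepsilon$, so that $h=g$ on $U$.

Choose $L>0$ with $g\geq-L\|\cdot\|$ on $X$ and $g(y)\leq L\|y\|$. Put $p=L\|\cdot\|$ and $q=(2L/\varepsilon)d$. Outside $U$ one has $h+q\geq g+q\geq p$. Hence
$$h+\max\{g+q,p\}=g+\max\{h+q,p\}$$
holds both on $U$ and outside it. The two maxima belong to $\mathcal{C}_0$ and coincide with $p$ on $[0,y]$. By \eqref{E2}, $\lambda_y$ takes the value $p(y)$ at each of them. Additivity gives $\lambda_y(h)=\lambda_y(g)$.
\end{proof}

\begin{lemma}\label{le5} Let $y\neq0$ and $f,g\in\mathcal{C}_0$. If $f\leq g$ on $[0,y]$, then $\lambda_y(f)\leq\lambda_y(g)$.
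\end{lemma}

\begin{proof} As $\dim X\geq2$, there are $v\in X$ and $w\in X^*$ with $w(y)=0$ and $w(v)=1$. Fix $\eta,\theta>0$ and put $g_\eta=g+\eta\|\cdot\|$ and $y_j=y+j\theta v$ for $j=1,2$. If $K$ is large enough, then for $t\in[0,1]$ and $j=1,2$
$$(f+Kw-g_\eta)(ty_j)\geq t\big(f'(0;y_j)+Kj\theta-g_\eta(y_j)\big)\geq\|ty_j\|.$$
On $[0,y]$ one has instead $g_\eta-(f+Kw)\geq\eta\|\cdot\|$. For $h=\max\{f+Kw,g_\eta\}$, Lemma \ref{le4} and \eqref{E2} yield
$$\lambda_y(h)=\lambda_y(g)+\eta\|y\|,\qquad\lambda_{y_j}(h)=\lambda_{y_j}(f)+Kj\theta\quad(j=1,2).$$
By convexity, $2\lambda_{y_1}(h)-\lambda_{y_2}(h)\leq\lambda_y(h)$. The terms containing $K$ cancel, leaving
$$2\lambda_{y+\theta v}(f)-\lambda_{y+2\theta v}(f)\leq\lambda_y(g)+\eta\|y\|.$$
A real-valued convex function on a line is continuous, so it remains to let $\eta,\theta\downarrow0$.
\end{proof}

\begin{theorem}\label{th6} Let $\dim X\geq2$. The additive rules on $\M_\infty$ are exactly those of the form
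\begin{equation}\label{E3}
F_{\partial f}(x,y)=\int_{[0,1]}\frac{f(x+t(y-x))-f(x)}{t}\,d\mu_x(t),
\end{equation}
where $(\mu_x)_{x\in X}$ is an arbitrary family of Borel probability measures on $[0,1]$ and the quotient is read as $f'(x;y-x)$ at $t=0$. The measures are uniquely determined by the rule, and all these bifunctions are monotone.
\end{theorem}

\begin{proof} The integrand in \eqref{E3} is convex in $y$, additive in $f$ and unchanged when a constant is added to $f$. It lies between $f'(x;y-x)$ and $f(y)-f(x)$. Hence \eqref{E3} defines an additive rule consisting of monotone bifunctions.

Conversely, let a rule be given. We may take $x=0$. Fix $y\neq0$ and $u\in X^*$ with $u(y)=1$. For $f\in\mathcal{C}_0$ define $q_f(t)=f(ty)/t$ on $(0,1]$ and $q_f(0)=f'(0;y)$. This function is continuous on $[0,1]$. The set $E=\{q_f-q_g:f,g\in\mathcal{C}_0\}$ is a linear space. It contains the polynomials, since $q_{\alpha u}=\alpha$ for $\alpha\in\R$ and $q_{|u|^{k+1}}(t)=t^k$.

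By Lemma \ref{le5} and additivity,
$$I(q_f-q_g)=\lambda_y(f)-\lambda_y(g)$$
is a well defined, additive and order preserving functional on $E$. By \eqref{E2}, $I(\alpha)=\alpha$ for every constant $\alpha$. Thus $|I(q)|\leq\|q\|_\infty$, so $I$ is continuous and therefore linear. The theorems of Weierstrass and Riesz provide a probability measure $\mu^y$ with
$$\lambda_y(f)=\int_{[0,1]}q_f\,d\mu^y\quad\forall f\in\mathcal{C}_0.$$

It remains to show that $\mu^y$ does not depend on $y$. Let $y_1,y_2$ be linearly independent and choose $u\in X^*$ with $u(y_1)=u(y_2)=1$. For every $y$ on the line through $y_1$ and $y_2$,
$$\lambda_y\big(|u|^{k+1}\big)=\int_{[0,1]}t^k\,d\mu^y(t)\in[0,1].$$
A bounded convex function on a line is constant. So $\mu^{y_1}$ and $\mu^{y_2}$ have the same moments and coincide. Two nonzero dependent vectors can be compared with a third one independent of them. This proves \eqref{E3}, and the moments also give the uniqueness.
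\end{proof}

\begin{remark}\label{re1} If $\mu_x$ does not depend on $x$, Fatou's lemma shows that the bifunctions \eqref{E3} belong to $\B(X)$. Integrals of dilates of $f$ also appear in \cite{HoK}, where they are derived in finite dimensions from continuity and equivariance. In Theorem \ref{th6} neither property is assumed, and \eqref{E1} takes their place.
\end{remark}

\begin{corollary}\label{co7} Let $\dim X\geq2$. The only additive rule on $\M_\infty$ whose bifunctions are concave in the first variable is $F_{\partial f}(x,y)=f(y)-f(x)$.
\end{corollary}

\begin{proof} For such a rule, the bifunctions $(x,y)\mapsto-F_{\partial f}(y,x)$ form an additive rule as well. By \eqref{E3}, both rules are bounded above by $f(y)-f(x)$. Interchanging $x$ and $y$ in the second bound gives the equality.
\end{proof}

\section{Additive rules for monotone operators}

In this section $\dim X\geq2$ and $n\geq2$ is finite. Suppose that a compatible bifunction $F_T$ has been chosen for every $T\in\M_n$. For an $n$-monotone map $S$ and $y\in X$ put
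$$\Lambda_y(S)=F_{\overline S}(0,y)-\la S(0),y\ra.$$
This is convex in $y$ and, by \eqref{E1},
\begin{equation}\label{E4}
0\leq\Lambda_y(S)\leq\la S(y)-S(0),y\ra.
\end{equation}
If the choice is an additive rule, then $\Lambda_y$ is additive by Lemma \ref{le3}.

We first show that only one of the rules \eqref{E3} extends to $\M_n$. The obstruction comes from the following piecewise linear maps.

\begin{lemma}\label{le8} Let $u,a\in X^*$, $\eta>0$, and let $\phi(s)=s$ or $\phi(s)=s_+$. Then the map
$$Q_\eta[\phi,a](z)=\eta\,u(z)\,u+\frac1\eta\,\phi(a(z))\,a-\frac1n\,\phi(a(z))\,u$$
is $n$-monotone.
\end{lemma}

\begin{proof} For a cycle $z_1,\dots,z_n,z_{n+1}=z_1$ put $u_i=u(z_i)$, $s_i=a(z_i)$ and $\phi_i=\phi(s_i)$. Define $\alpha,\beta\geq0$ by
$$\alpha^2=\sum_i(u_{i+1}-u_i)^2,\qquad \beta^2=\sum_i(\phi_{i+1}-\phi_i)^2.$$
Then $\sum_i u_i(u_{i+1}-u_i)=-\alpha^2/2$. For both choices of $\phi$,
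$$\sum_i\phi_i(s_{i+1}-s_i)\leq\sum_i\phi_i(\phi_{i+1}-\phi_i)=-\beta^2/2.$$
Moreover, $|\phi_i-\phi_1|\leq\sqrt n\,\beta$, so
$$\Big|\sum_i\phi_i(u_{i+1}-u_i)\Big|=\Big|\sum_i(\phi_i-\phi_1)(u_{i+1}-u_i)\Big|\leq n\alpha\beta.$$
The cyclic sum of $Q_\eta[\phi,a]$ is thus at most $-\eta\alpha^2/2-\beta^2/(2\eta)+\alpha\beta\leq0$.
\end{proof}

In the next statement, additivity is required only when one of the summands is a subdifferential.

\begin{theorem}\label{th9} Let $\dim X\geq2$ and $2\leq n<\infty$. Let $F_T$ be compatible with $T$ for each $T\in\M_n$, and assume that
$$F_{T+\partial f}=F_T+F_{\partial f}\quad\forall T\in\M_n,\ \forall\,\partial f\in\M_\infty.$$
Then $F_{\partial f}(x,y)=f'(x;y-x)$ for every convex continuous $f:X\to\R$ and all $x,y\in X$.
\end{theorem}

\begin{proof} On $\M_\infty$ the choice is given by \eqref{E3}. By translation, it is enough to prove that $m=\int t\,d\mu_0(t)$ vanishes. If $g\in\mathcal{C}_0$ is nonnegative and positively homogeneous of degree two, then $\Lambda_y(\nabla g)=mg(y)$.

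Choose $e,v\in X$ and $u,w\in X^*$ with $u(e)=w(v)=1$ and $u(v)=w(e)=0$. Put
$$P(z)=-\frac1n\,w(z)_+\,u,\qquad g=\frac12\big(u^2+w_+^2\big),\qquad R=P+\nabla g.$$
Then $R=Q_1[(\cdot)_+,w]$ is $n$-monotone. We compute $\Lambda_y(R)$ at $y=e+\theta v$, where $\theta\in\R$. For $\eta>0$ let
$$g_\eta=\begin{cases}
\dfrac\eta2\,u^2+\dfrac1{2\eta}\,w_+^2,&\mbox{if }\theta\leq0,\\[3mm]
\Big(\eta+\dfrac\theta{2n}\Big)u^2+\dfrac1{2\eta}\big((-w)_+^2+(w-\theta u)^2\big),&\mbox{if }\theta>0,
\end{cases}$$
and $R_\eta=P+\nabla g_\eta$. In the first case $R_\eta=Q_\eta[(\cdot)_+,w]$. In the second, the identity $w_+-\theta u=(-w)_++(w-\theta u)$ gives
$$R_\eta=Q_\eta[(\cdot)_+,-w]+Q_\eta[\mathrm{id},w-\theta u].$$
In both cases $R_\eta$ is $n$-monotone, $R_\eta(0)=0$, and $R_\eta(y)$ equals $\eta u$ or $2\eta u$. By \eqref{E4}, $0\leq\Lambda_y(R_\eta)\leq2\eta$. Also, $g_\eta(y)\to\theta_+/(2n)$ as $\eta\downarrow0$.

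From $R+\nabla g_\eta=R_\eta+\nabla g$ and the hypothesis we obtain
$$\Lambda_y(R)+mg_\eta(y)=\Lambda_y(R_\eta)+mg(y).$$
Letting $\eta\downarrow0$ gives
$$\Lambda_{e+\theta v}(R)=\frac m2\Big(1+\theta_+^2-\frac{\theta_+}{n}\Big)\quad\forall\theta\in\R.$$
At $\theta=0$ this function has left derivative $0$ and right derivative $-m/(2n)$. Since it is convex and $m\geq0$, it follows that $m=0$.
\end{proof}

\begin{remark}\label{re2} In particular, compatible bifunctions cannot be chosen on $\M_n$ so that adding $\partial f$ to an operator always adds $f(y)-f(x)$ to its bifunction. By Corollary \ref{co7}, no additive rule on $\M_n$ takes its values among the concave-convex bifunctions of \cite[Theorem 8]{BG}.
\end{remark}

To pass from subdifferentials to arbitrary operators, we begin with maps whose component in one direction is bounded and attains its minimum throughout a neighborhood of the origin.

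\begin{lemma}\label{le10} Let an additive rule on $\M_n$ be given, let $e\neq0$, and let $S$ be an $n$-monotone map. Assume that $\sigma=\la S(\cdot),e\ra$ takes its values in $[0,\beta]$ for some $\beta>0$ and vanishes on a neighborhood of $0$. Then $\Lambda_e(S)=0$.
\end{lemma}

\begin{proof} We shear $S$ in the direction $e$, so that $\Lambda_e$ does not decrease while $\Lambda_y$ becomes small at a nearby point $y$. For a convex continuous $k:X\to[0,\infty)$ define
$$\Psi_k(z)=z-k(z)e,\qquad S_k(z)=S(\Psi_k(z))+\big(\beta-\sigma(\Psi_k(z))\big)\nabla k(z).$$
Since $\sigma\leq\beta$, the subgradient inequality for $k$ gives
\begin{equation}\label{E5}
\la S_k(z),z'-z\ra\leq\la S(\Psi_k(z)),\Psi_k(z')-\Psi_k(z)\ra+\beta\big(k(z')-k(z)\big)
\end{equation}
for all $z,z'\in X$. Summing over cycles shows that $S_k$ is $n$-monotone. Note that $S_k=S$ wherever $k=0$.

Choose $v\in X$ and $w\in X^*$ with $w(e)=0$ and $w(v)=1$. Let $U$ be an open ball centered at $0$ on which $\sigma=0$ and $S$ is bounded. Fix $r\in(0,1)$ such that $se+tv\in U$ for all $s,t\in[0,r]$. For $\theta\in(0,r)$ put
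$$y=e+\theta v,\qquad k=\Big(\frac w\theta-r\Big)_+,\qquad l=\Big(1-\frac w{r\theta}\Big)_+.$$
At every point at least one of $k$ and $l$ vanishes, hence $S+S_{k+l}=S_k+S_l$. Since $l(0)=l(e)=1$ and $w(e)=0$, \eqref{E4} yields $\Lambda_e(S_l)\leq\sigma(0)-\sigma(-e)\leq0$. As $\Lambda_e(S_{k+l})\geq0$, we get
\begin{equation}\label{E6}
\Lambda_e(S)\leq\Lambda_e(S_k).
\end{equation}

Next we estimate $\Lambda_y(S_k)$. For $t\in[0,1]$ one has $\Psi_k(ty)=\min\{t,r\}e+t\theta v\in U$. Let $d$ be the distance function of $[0,y]$. By compactness, there is $\gamma>0$ such that $\sigma(\Psi_k(z))=0$ whenever $d(z)\leq\gamma$. Put
$$g=\big(k+d/\gamma-1\big)_+,$$
and select $\nabla g=\nabla k+\nabla d/\gamma$ where $g>0$. The function $g$ vanishes on $[0,y]$, and $g(z)=0$ implies $\sigma(\Psi_k(z))=0$. Therefore the map $R=S_k+\beta(\nabla g-\nabla k)$ is given by
$$R(z)=\begin{cases}
S_k(z)+(\beta/\gamma)\nabla d(z),&\mbox{if }g(z)>0,\\
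S(\Psi_k(z)),&\mbox{if }g(z)=0.
\end{cases}$$
For all $z,z'\in X$ it satisfies
$$\la R(z),z'-z\ra\leq\la S(\Psi_k(z)),\Psi_k(z')-\Psi_k(z)\ra+\beta\big(g(z')-g(z)\big).$$
Indeed, if $g(z)>0$ this follows from \eqref{E5} and the subgradient inequality for $d$. If $g(z)=0$, the two pairings are equal and $g(z')\geq0$. Thus $R$ is $n$-monotone.

Now $S_k+\beta\nabla g=R+\beta\nabla k$. Because $k$ vanishes near $0$, Theorem \ref{th9} gives $\Lambda_y(\beta\nabla k)=0$. With \eqref{E4} and $\sigma=0$ on $U$, it follows that
\begin{equation}\label{E7}
\Lambda_y(S_k)\leq\Lambda_y(R)\leq\la S(re+\theta v)-S(0),y\ra=\theta\la S(re+\theta v)-S(0),v\ra.
\end{equation}
Since $k(0)=k(e-v)=0$, we also have
\begin{equation}\label{E8}
\Lambda_{e-v}(S_k)\leq\la S(e-v)-S(0),e-v\ra.
\end{equation}
Finally, $e=\frac1{1+\theta}y+\frac\theta{1+\theta}(e-v)$. Convexity and \eqref{E6}--\eqref{E8} give $\Lambda_e(S)\leq K\theta$ with $K$ independent of $\theta$. Let $\theta\downarrow0$.
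\end{proof}

\begin{theorem}\label{th11} Let $\dim X\geq2$ and $2\leq n<\infty$. The only additive rule on $\M_n$ is
$$F_T(x,y)=G_T(x,y)=\max_{x^*\in T(x)}\la x^*,y-x\ra.$$
\end{theorem}

\begin{proof} By Lemma \ref{le3} this is an additive rule. Let any additive rule be given, and let $T\in\M_n$ and $e\neq0$. By translation, it suffices to show that $F_T(0,e)=G_T(0,e)$.

Choose $u\in X^*$ with $u(e)=1$. By Theorem \ref{th9}, adding $\partial(u^2/2)$ to $T$ changes neither side of this equality. We may therefore assume that, for every $z\in X$, the multifunction $t\mapsto\la T(z+te),e\ra$ is unbounded above and below. By Lemma \ref{le1} it is upper semicontinuous and its values are compact intervals. Its range is thus connected, so it equals $\R$.

Take a selection $S$ of $T$ with $\la S(0),e\ra=G_T(0,e)$, and put $\sigma=\la S(\cdot),e\ra$. Then $\overline S=T$, and we have to prove that $\Lambda_e(S)=0$. For each $z\in X$ and $a\in\R$ choose $(p_a(z),p_a^*(z))\in G(T)$ with
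$$p_a(z)\in z+\R e,\qquad\la p_a^*(z),e\ra=a,$$
taking the pair $(z,S(z))$ when $a=\sigma(z)$. For a nonempty closed interval $I\subseteq\R$, with nearest point projection $\pi_I$, define the map
$$S^I(z)=p^*_{\pi_I(\sigma(z))}(z).$$

This map is $n$-monotone. To see it, take a cycle $(z_i)$ of length $n$, put $a_i=\pi_I(\sigma(z_i))$ and $p_i=p_{a_i}(z_i)$, and write $z_i=p_i+t_ie$. Monotonicity gives $t_i(\sigma(z_i)-a_i)\geq0$, and $t_i=0$ if $\sigma(z_i)=a_i$. Hence $t_i(a-a_i)\leq0$ for all $a\in I$. Since $S^I(z_i)\in T(p_i)$,
$$\sum_i\la S^I(z_i),z_{i+1}-z_i\ra=\sum_i\la S^I(z_i),p_{i+1}-p_i\ra+\sum_it_{i+1}(a_i-a_{i+1})\leq0.$$

Now let $a>\sigma(0)$ and $b>\max\{a,\sigma(e)\}$. The projections of a real number $s$ onto $(-\infty,a]$, $[a,b]$ and $[b,\infty)$ are, in some order, $s$, $a$ and $b$. Consequently,
\begin{equation}\label{E9}
S+S^{\{a\}}+S^{\{b\}}=S^{(-\infty,a]}+S^{[a,b]}+S^{[b,\infty)}.
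\end{equation}
By \eqref{E4},
$$\Lambda_e\big(S^{(-\infty,a]}\big)\leq a-\sigma(0),\qquad\Lambda_e\big(S^{[b,\infty)}\big)=0.$$
By Lemma \ref{le1} and the choice of $S(0)$, one has $\sigma<a$ near $0$. Thus $S^{[a,b]}-au$ satisfies the hypotheses of Lemma \ref{le10} with $\beta=b-a$. Since $\Lambda_e$ vanishes on constant maps, $\Lambda_e(S^{[a,b]})=0$. Applying $\Lambda_e$ to \eqref{E9} gives $0\leq\Lambda_e(S)\leq a-\sigma(0)$. Let $a\downarrow\sigma(0)$.
\end{proof}

\begin{remark}\label{re3} Identity \eqref{E9} is modeled on the relation $K+L=(K\cup L)+(K\cap L)$ for convex bodies with convex union (cf. \cite{SC}).
\end{remark}

\begin{remark}\label{re4} In \cite[Theorem 15]{BG} two representative functions of $A^F$ are obtained from $h_F(x,x^*)=F(x,\cdot)^*(x^*)$, by taking its lower semicontinuous convex hull and its transposed conjugate. For $F=G_T$ one has $h_F(x,x^*)=\la x^*,x\ra+\delta_{G(T)}(x,x^*)$. By Theorem \ref{th11}, an additive rule on $\M_n$ therefore always leads to the largest representative function of $T$ and to the smallest one, the Fitzpatrick function.
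\end{remark}

The Bregman distance $f(y)-f(x)-f'(x;y-x)$ is convex in $y$ and additive in $f$. Versions for maximal monotone operators were proposed in \cite{BM}. No nonzero version obeying the natural bounds below can keep both properties.

\begin{corollary}\label{co12} Let $\dim X\geq2$ and $2\leq n<\infty$. For $T\in\M_n$ let $D_T:X\times X\to\R$ be convex in the second variable and satisfy
$$0\leq D_T(x,y)\leq\la y^*-x^*,y-x\ra\quad\forall(x,x^*),(y,y^*)\in G(T).$$
If $D_{S+T}=D_S+D_T$ for all $S,T\in\M_n$, then every $D_T$ is identically zero.
\end{corollary}

\begin{proof} The assignment $T\mapsto G_T+D_T$ is an additive rule, so Theorem \ref{th11} applies.
\end{proof}

\begin{remark}\label{re5} Let us examine the hypotheses of Theorems \ref{th6} and \ref{th11}.

(a) Both statements fail for $X=\R$, where all classes $\M_n$ coincide. Write $f=f_1+f_2$ according to the nonatomic and the atomic part of the measure $f''$. Then
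$$F_{\partial f}(x,y)=f_1'(x)(y-x)+f_2(y)-f_2(x)$$
is an additive rule. It is not of the form \eqref{E3}, since quadratic functions would force $\mu_x(\{0\})=1$, while the functions $|\cdot-a|$ exclude this. We do not classify the rules in dimension one.

(b) Convexity in $y$ cannot be dropped. The line integral $\int_0^1\la S(x+t(y-x)),y-x\ra\,dt$, with $S$ any selection of $T$, is additive in $T$, monotone, and satisfies \eqref{E1}. Convexity can, however, be weakened to quasiconvexity. Adding constant operators shows that $F_T(x,\cdot)+x^*$ is then quasiconvex for every $x^*\in X^*$. Choosing $x^*$ so that this function takes equal values at the ends of a given segment yields the convexity inequality.

(c) The second inequality in \eqref{E1} cannot be replaced by $A^{F_T}=T$. For fixed $e\neq0$ the number $\gamma(T)=-G_T(0,e)-G_T(e,0)$ is nonnegative and additive in $T$, and $G_T(x,y)+\gamma(T)\|y-x\|^2$ has the operator $T$.

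(d) Not every class larger than $\M_\infty$ forces uniqueness. Each rule \eqref{E3} extends to the operators $\partial f+J$, with $J$ continuous, linear and skew, by adding $\la Jx,y-x\ra$. Here $J$ is determined by the line integrals of the operator around triangles. If all $\mu_x$ are concentrated at $1$, then $h_F$ is Ghoussoub's representative $f(x)+f^*(x^*-Jx)$ (cf. \cite[Example 2.5]{BWY}).
\end{remark}

\section{Additive rules on convex sets}

We return to a nonempty, convex and closed set $C\subseteq X$, with no restriction on the dimension. If $C$ is an affine subspace parallel to $Y$, then translating $C$ to $Y$ and restricting the functionals to $Y$ identifies $\M_n(C)$ additively with the class $\M_n$ of the Banach space $Y$. Maximality on both sides is ensured by Theorem \ref{th2}. Hence Theorems \ref{th6} and \ref{th11} describe all rules on $C$ when $\dim Y\geq2$. On every other set an obstruction appears at the boundary.

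\begin{theorem}\label{th13} Let $2\leq n\leq\infty$. There is an additive rule on $\M_n(C)$ if and only if $C$ is an affine subspace.
\end{theorem}

\begin{proof} Sufficiency follows from Lemma \ref{le3} and the identification above. Suppose that $C$ is not an affine subspace. Then it is a proper subset of its closed affine hull. By the Bishop--Phelps theorem (cf. \cite{PH}), applied in this hull, some $u\in X^*$ which is not constant on $C$ attains its minimum over $C$. After translating $C$ and scaling $u$, we have $0\in C$, $u\geq0$ on $C$, and $u(e)=1$ for some $e\in C$.

For integers $j,k\geq1$ put
$$a_j(s)=-\frac{2^j}{j}\min\big\{1,(2-2^js)_+\big\}\quad(s\in\R),\qquad r_k(s)=\sum_{j\geq k}a_j(s)\quad(s>0).$$
The sum is locally finite. All these functions are continuous, nondecreasing and nonpositive, and they vanish on $[1,\infty)$. One has $\int_0^1r_k(s)\,ds=-\infty$. Moreover, $sr_k(s)\to0$ as $s\downarrow0$, because $|sr_k(s)|\leq2^{1-m}\sum_{j\leq m}2^j/j$ for $2^{-m}<s\leq2^{1-m}$. Define
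$$S_j(x)=a_j(u(x))\,u+N_C(x)\quad(x\in C),$$
$$T_k(x)=r_k(u(x))\,u+N_C(x)\quad(x\in C,\ u(x)>0),$$
with empty values elsewhere. Then $T_k=S_k+T_{k+1}$.

We check that these operators belong to $\M_\infty(C)$. Each is the subdifferential of a proper, convex and lower semicontinuous function $\phi\circ u+\delta_C$. Here $\phi$ is a primitive of $a_j$, or a primitive of $r_k$ extended by $+\infty$ on $(-\infty,0]$. Furthermore, $S_j$ is the operator of the bifunction $a_j(u(x))\,u(y-x)$, which lies in $\B(C)$.

For $T_k$, let $b$ be the lower semicontinuous convex hull on $[0,\infty)$ of the bounded continuous function $s\mapsto sr_k(s)$, taken to be $0$ at $0$. For each $\eta>0$ this function has a minorant of the form $-\eta-Ks$. So $b$ is real-valued and $b(0)=0$. On $C\times C$ put
$$H(x,y)=\begin{cases}
r_k(u(x))\,u(y-x),&\mbox{if }u(x)>0,\\
b(u(y)),&\mbox{if }u(x)=0.
\end{cases}$$
This bifunction vanishes on the diagonal and is convex and lower semicontinuous in $y$. It is monotone, since $r_k$ is nondecreasing and $b(s)\leq sr_k(s)$. As $u(x)\downarrow0$, $H(x,y)$ tends to $-\infty$ if $u(y)>0$ and to $0$ if $u(y)=0$. Hence $H$ is upper semicontinuous in $x$, and $H\in\B(C)$. If $u(x)=0$, then
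$$H(x,x+t(e-x))/t\leq r_k(t)\to-\infty\quad\mbox{as }t\downarrow0,$$
so $A^H(x)=\emptyset$. It follows that $A^H=T_k$.

Assume now that there is an additive rule on $\M_n(C)$. The second inequality in \eqref{E1} gives
$$F_{S_j}(0,2^{-j}e)\leq-\frac1j,\qquad F_{S_j}(0,e)\leq0,\qquad F_{T_k}(0,e/2)\leq0.$$
The point $e/2$ is a convex combination of $2^{-j}e$ and $e$ in which the first has weight at least $1/2$. Therefore $F_{S_j}(0,e/2)\leq-1/(2j)$, and additivity yields
$$F_{T_1}(0,e/2)=\sum_{j=1}^kF_{S_j}(0,e/2)+F_{T_{k+1}}(0,e/2)\leq-\sum_{j=1}^k\frac1{2j}$$
for every $k$. This is impossible, as $F_{T_1}$ is real-valued.
\end{proof}

\end{document}
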